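# How Many Decisions Must a Bandit Player Randomize Over?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit online linear optimization against an adaptive adversary when the player may randomize over at most $m$ decisions in each round. For every $m$, we determine the worst-case growth of regret with $T$, up to logarithmic factors, over decision sets of affine dimension $d$. For $m\le d$ the regret is linear. From $m=d+1$, the number in Carathéodory's theorem, regret $O^*(\sqrt T)$ is attainable *in expectation* against each fixed decision. Attaining it *with high probability* takes $m=2d$, the number in Steinitz's theorem. For every $m$ from $d+1$ to $2d-1$, the optimal high-probability rate is $T^{2/3}$. All upper bounds are polynomial in $d$, and $3d$ decisions per round already give the optimal bound of the unrestricted problem.

## 1 Introduction

A player chooses decisions $x_1,\dots,x_T$ from a set $D$ of affine dimension $d$. An adaptive adversary chooses loss vectors $L_t$, and the player observes only $L_t^\dagger x_t$. The *regret* and the *pseudo-regret* are

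$$R=\max_{x\in D}\sum_{t=1}^T L_t^\dagger(x_t-x),\qquad \bar R=\max_{x\in D}\,\mathbb E\sum_{t=1}^T L_t^\dagger(x_t-x).$$

Dani, Hayes and Kakade [11] obtained $\bar R=O^*(d^{3/2}\sqrt T)$, where $O^*$ hides logarithmic factors. Bartlett et al. [7] proved the same bound on $R$ with high probability, using the optimistic estimates of Auer et al. [3]. For finite $D$, these bounds were later improved to $O(\sqrt{dT\ln|D|})$ by Bubeck et al. [9] and to $O(\sqrt{dT\ln(|D|/\delta)})$, at confidence $1-\delta$, by Zimmert and Lattimore [20]. Bacchiocchi et al. [5] showed that the last bound is optimal in the worst case. Efficient algorithms for convex sets appear in [1, 16, 20].

The algorithm of [7], GEOMETRICHEDGE.P, samples from a mixture of two distributions. One is spread over all of $D$. The other is supported on a barycentric spanner [4], which has only $d+1$ points. Could the *whole* distribution be this small, if its support were allowed to change between rounds?

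An adaptive adversary can compute the player's distribution, so its support is the list of decisions that the adversary cannot rule out. In routing, the question is how many routes a sender must set up in public before choosing one in private. With full information $d+1$ suffice, by Carathéodory's theorem, because only the mean of the distribution matters. With bandit feedback, the same few points must also provide the exploration. We have not found this question in the literature.

The answer depends on which guarantee is wanted. The worst-case rates, up to logarithms and polynomial factors in $d$, are as follows.

| Decisions per round | Pseudo-regret | High-probability regret |
|---|---|---|
| $m\le d$ | $T$ | $T$ |
| $d+1\le m\le 2d-1$ | $\sqrt T$ | $T^{2/3}$ |
| $m\ge 2d$ | $\sqrt T$ | $\sqrt T$ |

Thus the step from [11] to [7] requires almost twice as many decisions per round. The smallest example is a network with two consecutive pairs of parallel links. A sender that uses at most three of the four routes in each round can have pseudo-regret $O^*(\sqrt T)$. It cannot avoid regret $\Omega(T^{2/3})$ with constant probability.

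The closest earlier algorithm is that of Abernethy, Hazan and Rakhlin [1]. It randomizes over $2d$ points of a *convex* set and bounds the pseudo-regret. For a nonconvex set, such as a set of routes, decomposing each of these points into decisions gives lists of size $O(d^2)$.

Steinitz's theorem says that an interior point of a convex hull is interior to the hull of at most $2d$ of the generating points. Quantitative versions [6, 14] preserve a ball, whereas we must preserve a mean and a variance. As in Almendra-Hernández et al. [2], we choose some points by maximizing a volume and then add $d$ more by Carathéodory's theorem. Spectral sparsification [8] and its versions for cones [19] and with linear constraints [12] are also related. Our Lemma 7 gives up their two-sided approximation in return for the exact count $2d$.

For lists of size $d+1$ we use random perturbations, in the spirit of the isolation lemma [17] and of Kalai and Vempala [15]. An adversary could steer the player to a point where any one perturbation fails. We therefore average the *regularizer* over all perturbations, and select a suitable one afresh in each round.

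## 2 Preliminaries

Let $d\ge1$ and $n=d+1$. The set $D\subset\mathbb R^n$ spans $\mathbb R^n$ and satisfies $\mathbf e^\dagger x=1$ for all $x\in D$, where $\mathbf e$ is the first coordinate vector. Any decision set of affine dimension $d$, with linear or affine losses, can be written this way. A vector $L$ is *admissible* if $L^\dagger x\in[0,1]$ on $D$. Let $K$ be the convex hull of $D$ and $\mathcal K$ the cone it generates.

In round $t$ the player chooses a distribution $q_t$ whose support $S_t$, the *list*, has at most $m$ points. The adversary sees $S_t$ and the past, and chooses an admissible $L_t$. The player then draws $x_t\sim q_t$ and observes $\ell_t=L_t^\dagger x_t$. We write $\mathbb E_t$ for expectation over this draw.

Our lower bounds allow the player to use private randomness in choosing $q_t$. In our algorithms $q_t$ is a function of past observations, so showing the list tells an ordinary adaptive adversary nothing new.

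We take $D$ to be finite. A compact set can be replaced by a spanning $1/T$-net in the norm $\max_{L\text{ admissible}}|L^\dagger v|$. This changes the regret by at most $1$ and gives $\ln|D|=O(d\ln T)$. We fix a barycentric spanner $y_1,\dots,y_n\in D$, that is, a basis in which all points of $D$ have coordinates in $[-1,1]$. A basis of largest absolute determinant has this property.

For finitely supported nonnegative weights $q$, put

$$\bar q=\sum_x q(x)x,\qquad \mathbf C(q)=\sum_x q(x)xx^\dagger,\qquad V_q(v)=v^\dagger\mathbf C(q)^{-1}v .$$

A distribution $q$ is an *$(\varepsilon,\kappa)$-substitute* for a distribution $p$ if $\mathbf C(q)$ is invertible and

$$L^\dagger\bar q\le L^\dagger\bar p+\varepsilon\ \text{ for all admissible }L,\qquad \sum_x p(x)V_q(x)\le\kappa .$$

## 3 Algorithm and Main Results

The following algorithm keeps optimistic weights on all of $D$ but samples from a substitute. Its last term plays the role of the confidence correction in [7]. The quadratic factor, borrowed from Catoni's mean estimator [10], removes the need for a uniform bound on the estimates.

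> **Algorithm 3.1:** LISTHEDGE.P$(D,m,\varepsilon,\kappa,\eta)$
>
> Set $w_1(x):=1$ for all $x\in D$. For $t=1,\dots,T$:
>
> 1. Set $W_t:=\sum_x w_t(x)$ and $p_t:=w_t/W_t$.
> 2. Choose an $(\varepsilon,\kappa)$-substitute $q_t$ for $p_t$ on at most $m$ points.
> 3. Draw $x_t\sim q_t$, observe $\ell_t$, and set $\widehat L_t:=\ell_t\,\mathbf C(q_t)^{-1}x_t$.
> 4. For all $x\in D$, set
> $$w_{t+1}(x):=w_t(x)\left[1-\eta\widehat L_t^\dagger x+\eta^2(\widehat L_t^\dagger x)^2+2\eta^2V_{q_t}(x)\right].$$

Throughout, $T\ge3$ and $0<\delta<1/3$. The constants in $O(\cdot)$ are absolute.

**Theorem 1.** *Let $m\ge2d$ and $\rho=m/(m-2d+1)$. With suitable parameters, Algorithm 3.1 guarantees against every adaptive adversary that, with probability at least $1-3\delta$,*

$$R\le16\sqrt{\rho\, dT\ln(|D|/\delta)} .$$

*If every point of $K$ may be played, the same holds for $m\ge d+1$ with $\rho=2m/(m-d)$.*

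For a general compact set, $m=2d$ gives the rate $O^*(d^{3/2}\sqrt T)$ of [7]. For $m\ge 3d$ we recover the optimal rate of [20].

**Theorem 2.** *Let $m=d+1$.*

1. *There is a player that, against every adaptive adversary, has*
$$\bar R=O\big(d^3\ln|D|\,\sqrt T\,\ln^{3/2}T\big).$$
2. *With suitable parameters, Algorithm 3.1 guarantees against every adaptive adversary that, with probability at least $1-3\delta$,*
$$R=O\Big(\big(d^2\,T\ln(|D|/\delta)\ln T\big)^{2/3}\Big).$$

Call a relative interior point of $K$ *$m$-singular* if it does not lie in the $d$-dimensional interior of the hull of any $m$ or fewer decisions.

**Theorem 3.** *Fix any player.*

1. *If $m\le d$, some adversary forces $\mathbb ER\ge\bar R\ge T/(2n)$.*
2. *If $K$ has an $m$-singular point and $T$ exceeds an absolute constant, some adversary forces $R\ge c_DT^{2/3}$ with probability at least $1/4$. Here $c_D>0$ depends only on $D$. For the cross-polytope $D=\{1\}\times\{\pm e_1,\dots,\pm e_d\}$, this holds for every $m<2d$ with $c_D=1/(72d)$.*

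Together with the standard $\Omega(\sqrt T)$ lower bound, these theorems give the table in Section 1.

## 4 Exponential Measures on Cones

Both constructions of substitutes use the characteristic function of a cone, whose logarithm is the universal barrier [13]. We collect the classical properties that we need.

Let $\mathcal P\subset\mathbb R^n$ be a closed, pointed convex cone with nonempty interior, and let $\mathcal P^*$ be its dual. The integral

$$\chi(c)=\int_{\mathcal P}e^{-c^\dagger y}\,dy$$

is finite exactly when $c$ is interior to $\mathcal P^*$. For such $c$, let $Y$ have density $e^{-c^\dagger y}/\chi(c)$ on $\mathcal P$, with mean $a(c)$ and covariance $\Sigma(c)$.

**Lemma 4.**

1. *$\nabla\ln\chi=-a$, the Jacobian of $a$ is $-\Sigma$, and $c^\dagger a(c)=n$.*
2. *For nonzero $x\in\mathcal P^*$, we have $\chi\big(c-x/(2x^\dagger a(c))\big)\le2\chi(c)$.*
3. *For nonzero $x\in\mathcal P$, we have $\Sigma(c)\succeq xx^\dagger/(c^\dagger x)^2$.*

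**Proof:** For part 1, differentiate under the integral and use $\chi(tc)=t^{-n}\chi(c)$.

For part 2, let $\xi=x^\dagger Y$ and $G(s)=\Pr(\xi>s)$. The function $G$ is log-concave (see the Appendix) and $G(0)=1$. Hence $G(s+t)\le G(s)G(t)$ for $s,t\ge0$. The numbers $M_j=\mathbb E\xi^j/j!$ therefore satisfy, for $j\ge1$,

$$M_{j+1}=\int_0^\infty\!\!\int_0^\infty\frac{s^{j-1}}{(j-1)!}\,G(s+t)\,ds\,dt\le M_jM_1 .$$

It follows that $\mathbb E e^{\xi/(2M_1)}\le\sum_{j\ge0}2^{-j}=2$, which is the claim.

For part 3, condition on the line through $Y$ parallel to $x$. This line meets $\mathcal P$ in a ray, and $Y$ is its endpoint plus $x$ times an exponential variable of rate $c^\dagger x$. The conditional covariance is thus $xx^\dagger/(c^\dagger x)^2$. The law of total covariance completes the proof. ∎

## 5 Analysis

We begin with standard facts about the estimator; see [7, 11].

**Lemma 5.** *Let $q$ be nonnegative weights with $\mathbf C(q)$ invertible.*

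1. *The numbers $q(x)V_q(x)$ lie in $[0,1]$ and sum to $n$.*
2. *If $q=q_t$, then $\mathbb E_t\widehat L_t=L_t$ and $\mathbb E_t(\widehat L_t^\dagger x)^2\le V_q(x)$.*
3. *If $q$ is a distribution and $x\in K$, then $V_q(x)=1+(x-\bar q)^\dagger\mathrm{Cov}(q)^{-1}(x-\bar q)$, with the inverse taken on $\mathbf e^\perp$.*

Part 3 holds because centering the coordinates at $\bar q$ makes $\mathbf C(q)$ block diagonal.

### 5.1 Potential Function Analysis

**Lemma 6.** *Suppose that $\kappa\ge1$ and that every distribution with support $D$ has an $(\varepsilon,\kappa)$-substitute on at most $m$ points. Set $\eta=\sqrt{\ln(|D|/\delta)/(\kappa T)}$. With probability at least $1-3\delta$, Algorithm 3.1 has*

$$R\le\varepsilon T+6\sqrt{\kappa T\ln(|D|/\delta)} .$$

**Proof:** Fix $t$ and $x$. Put $a=-\eta\widehat L_t^\dagger x$ and $b=\eta^2V_{q_t}(x)$, so that $\mathbb E_ta^2\le b$. The update factor is $\phi=1+a+a^2+2b\ge\frac34+2b$. We claim that

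$$\mathbb E_t[1/\phi]\le1+\eta L_t^\dagger x .$$

If $b\ge1/8$, this holds because $\phi\ge1$. Otherwise, using $a^2-3ab\ge-\frac94b^2$,

$$\phi\cdot(1-a+a^2-b)=1+a^2+a^4+b-3ab+a^2b-2b^2\ge1+b-\tfrac{17}4b^2\ge1 .$$

So $1/\phi\le1-a+a^2-b$, and the claim follows on taking expectations.

Thus $\exp(-\eta\sum_{s<t}L_s^\dagger x)/w_t(x)$ is a nonnegative supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\ln w_{T+1}(x)\ge-\eta\sum_tL_t^\dagger x-\ln(|D|/\delta)\quad\text{for all }x\in D .$$

Lemma 5 also gives $\mathbb E_t[W_{t+1}/W_t]\le1-\eta L_t^\dagger\bar p_t+3\eta^2\kappa$. By the same argument, with probability at least $1-\delta$,

$$\ln W_{T+1}\le\ln(|D|/\delta)-\eta\sum_tL_t^\dagger\bar p_t+3\eta^2\kappa T .$$

Finally, the Hoeffding–Azuma inequality gives, with probability at least $1-\delta$,

$$\sum_t\ell_t\le\sum_tL_t^\dagger\bar p_t+\varepsilon T+\sqrt{T\ln(1/\delta)/2}.$$

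Combine the three bounds using $w_{T+1}(x)\le W_{T+1}$. ∎

### 5.2 Substitutes on $2d$ Points

A barycentric spanner maximizes a determinant. We maximize a determinant divided by $\chi$, which leaves room to restore the mean afterwards.

**Lemma 7.** *Let $p$ be a distribution with support $D$, and let $k\ge d$. Then $p$ has a $(0,\kappa)$-substitute on at most $k+d$ points of $D$, where*

$$\kappa=\frac{7d\,(k+d)}{k-d+1}.$$

*It also has one on at most $k+1$ points of $K$.*

**Proof:** The mean $\mu=\bar p$ is interior to $\mathcal K$. Use Section 4 with $\mathcal P=\mathcal K^*$. For $b_1,\dots,b_k\in D$, with repetitions allowed, and $w_1,\dots,w_k\ge0$, put

$$Q=\sum_iw_i(b_i-\mu)(b_i-\mu)^\dagger,\qquad z=\mu-\sum_iw_ib_i .$$

View $Q$ as an operator on the $d$-dimensional space $\mathbf e^\perp$, and maximize $\det Q/\chi(z)$. This function is upper semicontinuous by Fatou's lemma, vanishes when $\sum_iw_i\ge1$, and is positive somewhere. So a maximizer exists. At the maximizer, $Q$ is invertible and $z$ is interior to $\mathcal K$.

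Let $a=a(z)$. Stationarity under a common scaling of the $w_i$ gives $a^\dagger\sum_iw_ib_i=d$. Since $a^\dagger z=n$, we have $a^\dagger\mu=2d+1$.

Fix $x\in D$ and let $w=1/(2a^\dagger x)$. Replace the pair $(b_i,w_i)$ by $(x,w)$. By Lemma 4 the new denominator is

$$\chi(z+w_ib_i-wx)\le\chi(z-wx)\le2\chi(z).$$

By maximality, the determinant grows by a factor of at most $2$. With $v_i=\sqrt{w_i}\,Q^{-1/2}(b_i-\mu)$ and $v=\sqrt w\,Q^{-1/2}(x-\mu)$, this says

$$\det(I-v_iv_i^\dagger+vv^\dagger)=(1-|v_i|^2)(1+|v|^2)+(v_i^\dagger v)^2\le2 .$$

Sum over $i$ and use $\sum_iv_iv_i^\dagger=I$. We get $(k-d)(1+|v|^2)+|v|^2\le2k$, that is,

$$(x-\mu)^\dagger Q^{-1}(x-\mu)\le\frac{2(k+d)}{k-d+1}\,a^\dagger x .\tag{1}$$

To restore the mean, consider weights $r\ge0$ on $D$ satisfying the $d$ equations

$$\sum_xr(x)(x-\mu)=-\sum_iw_i(b_i-\mu).$$

Any conic representation of $z$ is a solution of total mass $1-\sum_iw_i$. A basic solution of minimum mass has no more mass than this, and has at most $d$ nonzero weights. Add it to the weights $w_i$ and normalize to obtain $q$. Then $\bar q=\mu$. The mass before normalizing was at most $1$, so $\mathrm{Cov}(q)\succeq Q$. By Lemma 5 and (1),

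$$\sum_xp(x)V_q(x)\le1+\frac{2(k+d)(2d+1)}{k-d+1}\le\kappa .$$

If points of $K$ are allowed, take for $r$ a single weight $\mathbf e^\dagger z$ at the point $z/\mathbf e^\dagger z$. ∎

Theorem 1 follows from Lemmas 6 and 7, with $k=m-d$ for the first claim and $k=m-1$ for the second.

### 5.3 Substitutes on $d+1$ Points

Fix $\gamma\in(0,1/2]$ and define

$$\lambda=c_0\ln\frac{n\ln(8|D|)}{\gamma},\qquad \alpha=\frac1{50n\lambda},\qquad \Lambda=\frac{2\ln(8|D|)}{\alpha},\qquad \sigma=\frac{\gamma}{128n^3\lambda\Lambda}.$$

Both $\Lambda$ and $1/\sigma$ are bounded by fixed polynomials in $\lambda$ and $n\ln(8|D|)/\gamma$. A large enough absolute constant $c_0$ therefore ensures

$$\lambda\ge4,\qquad \ln(2+2n\Lambda/\gamma)\le\lambda,\qquad (n+1)e^{-\lambda/2}\le\sigma/2 .\tag{2}$$

Let $Z_x$, for $x\in D$, be exponential variables of rate $\alpha$. Let $U_1,\dots,U_n$ have the symmetric triangular density on $[1/2,1]$. All are independent, and we write $\omega=(Z,U)$. For $\mu\in K$, the point

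$$z=(1-\gamma)\mu+\frac\gamma n\sum_iU_iy_i$$

is interior to $\mathcal K$, and $1-\gamma/2\le\mathbf e^\dagger z\le1$. Define the convex function

$$f_\omega(\mu)=\max_{g\in\mathbb R^n}\Big\{-g^\dagger z-\sum_{x\in D}e^{Z_x-g^\dagger x}\Big\}.\tag{3}$$

Since $z$ is interior, there is a unique maximizer $g$, and it is smooth in $(Z,z)$. Put

$$r(x)=e^{Z_x-g^\dagger x},\qquad h(x)=r(x)V_r(x).$$

The optimality condition is $\bar r=z$. Hence $r(x)\le1$, the Jacobian of $g$ in $z$ is $-\mathbf C(r)^{-1}$, and $\nabla f_\omega(\mu)=-(1-\gamma)g$.

Let $H=\max_xZ_x+\ln|D|+1$. We have $g^\dagger x=Z_x+\ln(1/r(x))\ge0$ on $D$. Summing against $r$ gives the first bound below. The other two then follow from the definition of $z$ and the spanner property:

$$0\le g^\dagger z\le H,\qquad g^\dagger\mu\le2H,\qquad 0\le g^\dagger x\le2nH/\gamma\quad(x\in D).\tag{4}$$

Call $\omega$ *good for $\mu$* if the following three conditions hold:

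- (G1) $\max_xZ_x\le\Lambda/2$, which implies $H\le\Lambda$;
- (G2) $\sum_xr(x)^{1/\lambda}(1-h(x))\le1/6$;
- (G3) $V_r(x)\le(1+g^\dagger x)/(\sigma\Lambda)$ for every $x\in D$.

Condition (G2) will force $r$ to concentrate on $n$ points. Condition (G3) will ensure that these points explore adequately.

**Lemma 8.** *For every $\mu\in K$, the probability that $\omega$ is good for $\mu$ is at least $1/2$.*

**Proof:** Condition (G1) fails with probability at most $|D|e^{-\alpha\Lambda/2}=1/8$.

For (G2), differentiate $\bar r=z$ with respect to $Z_x$. This gives $\partial g/\partial Z_x=r(x)\mathbf C(r)^{-1}x$, and so

$$\frac{\partial\ln r(x)}{\partial Z_x}=1-h(x).$$

Integration by parts shows that a smooth, bounded, nondecreasing function $\phi\ge0$ satisfies $\mathbb E\phi'(Z_x)\le\alpha\,\mathbb E\phi(Z_x)$. Apply this to $r(x)^{1/\lambda}$ and sum over $x$. Writing $\Xi$ for the sum in (G2), we obtain

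$$\frac{\mathbb E\Xi}{\lambda}\le\alpha\,\mathbb E\sum_xr(x)^{1/\lambda}\le\alpha(\mathbb E\Xi+n),$$

where the last step uses $\sum_xh(x)=n$. Thus $\mathbb E\Xi\le n/(50n-1)\le1/48$, and (G2) fails with probability at most $1/8$.

For (G3), fix $Z$ satisfying (G1) and a number $s\ge1$. Use Section 4 with $\mathcal P=\mathcal K$ and $c=s\mathbf e+g$, and write $a(c)=\sum_ia_iy_i$. We have $a(c)\in\mathcal K$ and $s\,\mathbf e^\dagger a(c)\le c^\dagger a(c)=n$. The spanner property therefore gives $|a_i|\le n/s$.

The Jacobian of $a(c)$ in $z$ is $\Sigma(c)\mathbf C(r)^{-1}$. Computing its trace in the spanner basis and using Lemma 4, we get, for every $x\in D$,

$$\frac{V_r(x)}{(s+g^\dagger x)^2}\le\mathrm{tr}\big(\Sigma(c)\mathbf C(r)^{-1}\big)=\frac n\gamma\sum_i\frac{\partial a_i}{\partial U_i}.\tag{5}$$

The triangular density vanishes at its endpoints and has total variation $8$. By integration by parts, the right side of (5) has expectation at most $8n^3/(\gamma s)$.

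Now integrate (5) over $1\le s\le2+2n\Lambda/\gamma$. By (4) the upper limit is at least $2+g^\dagger x$, so the left side integrates to at least $V_r(x)/(2+2g^\dagger x)$. The right side does not depend on $x$. Using (2), we conclude that

$$\mathbb E_U\max_{x\in D}\frac{V_r(x)}{1+g^\dagger x}\le\frac{16n^3\lambda}{\gamma}=\frac1{8\sigma\Lambda}.$$

Given (G1), condition (G3) thus fails with probability at most $1/8$. The three failure probabilities sum to less than $1/2$. ∎

Let $B_\omega(\mu',\mu)=f_\omega(\mu')-f_\omega(\mu)-\nabla f_\omega(\mu)^\dagger(\mu'-\mu)$ be the Bregman divergence of $f_\omega$. Let $\varphi(s)=\min\{s,\sqrt{\sigma s}\}$, which is increasing, concave and subadditive on $[0,\infty)$.

**Lemma 9.** *If $\omega$ is good for $\mu$, there is a distribution $q=q_{\omega,\mu}$ on $n$ linearly independent decisions with the following properties.*

1. *Each of these decisions has probability at least $\sigma/2$.*
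2. *It is a $(2\gamma,6/\sigma)$-substitute for every distribution on $D$ with mean $\mu$.*
3. *$B_\omega(\mu',\mu)\ge\varphi(V_q(\mu'-\mu))/64$ for all $\mu'\in K$.*

**Proof:** Call $x$ *heavy* if $r(x)\ge e^{-\lambda}$, and *light* otherwise. By (G1) and (G3),

$$\sigma V_r(x)\le1\ \text{ for heavy }x,\qquad \sigma V_r(x)\le1+\frac{\ln(1/r(x))}{\Lambda}\le r(x)^{-1/\Lambda}\ \text{ for all }x.\tag{6}$$

By (G2), $\sum_xr(x)^{1/\lambda}\le n+1$. Since $2/\Lambda+1/\lambda\le1/2$, we obtain from (2) and (6) that

$$\sum_{x\text{ light}}r(x)^{1-2/\Lambda}\le(n+1)e^{-\lambda/2}\le\frac\sigma2,\qquad \sum_{x\text{ light}}r(x)^{1-1/\Lambda}V_r(x)\le\frac12 .\tag{7}$$

In particular $\sum_{x\text{ light}}h(x)\le1/2$, so $\sum_{x\text{ light}}r(x)xx^\dagger\preceq\frac12\mathbf C(r)$. The heavy points therefore span $\mathbb R^n$.

On the other hand, (G2) gives $\sum_{x\text{ heavy}}(1-h(x))\le e/6<1/2$. As the $h(x)$ sum to $n$, there are exactly $n$ heavy points, and each has $h(x)\ge1/2$. By (6), each has $r(x)\ge\sigma/2$.

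Let $q$ be the normalized restriction of $r$ to the heavy points. Normalizing can only increase the weights. So part 1 holds, and $V_q\le2V_r$ as quadratic forms.

The heavy points have total $r$-mass at least $1-\gamma/2-\sigma/2\ge1-\gamma$. For admissible $L$, this gives $L^\dagger\bar q\le L^\dagger z+\gamma\le L^\dagger\mu+2\gamma$. If $\bar p=\mu$, then (G3) and (4) give

$$\sum_xp(x)V_q(x)\le\frac{2(1+g^\dagger\mu)}{\sigma\Lambda}\le\frac6\sigma .$$

This proves part 2.

For part 3, bound $f_\omega(\mu')$ from below by using $g-\Delta$ in (3). With $\psi(u)=e^u-1-u$, this yields

$$B_\omega(\mu',\mu)\ge(1-\gamma)\Delta^\dagger(\mu'-\mu)-\sum_xr(x)\psi(\Delta^\dagger x).$$

Suppose that $\tau^2:=\Delta^\dagger\mathbf C(r)\Delta\le\sigma$, and note that $(\Delta^\dagger x)^2\le\tau^2V_r(x)$. Heavy points have $|\Delta^\dagger x|\le1$ by (6). Since $\psi(u)\le u^2$ on $[-1,1]$, they contribute at most $\tau^2$ to the sum. Light points have $e^{|\Delta^\dagger x|}\le e\,r(x)^{-1/\Lambda}$ by (6). Since $\psi(u)\le u^2e^{|u|}/2$, they contribute at most $e\tau^2/4$ by (7). The whole sum is thus at most $2\tau^2$.

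Put $s=(1-\gamma)^2V_r(\mu'-\mu)$. Choose $\Delta$ in the direction of $\mathbf C(r)^{-1}(\mu'-\mu)$, with $\tau=\frac14\sqrt{\min\{s,\sigma\}}$. Then

$$B_\omega(\mu',\mu)\ge\tau\sqrt s-2\tau^2\ge\varphi(s)/8 .$$

Since $s\ge V_q(\mu'-\mu)/8$, part 3 follows by concavity. ∎

**Proof of Theorem 2, part 2:** Let $A=n^2\ln(8|D|/\delta)\ln T$ and $\gamma=A^{2/3}T^{-1/3}$. If $\gamma>1/2$, the claim follows from $R\le T$. Otherwise $\lambda=O(\ln T)$. Lemmas 8 and 9 let us apply Lemma 6 with $\varepsilon=2\gamma$ and $\kappa=6/\sigma$. This gives $R=O(\gamma T+A\sqrt{T/\gamma})=O((AT)^{2/3})$. ∎

### 5.4 The Averaged Regularizer

Let $F=\mathbb E_\omega f_\omega$. By (4), the gradients of $f_\omega$ on $K$ have an integrable bound. So $F$ is convex and differentiable along $K$, and its Bregman divergence is $B=\mathbb E_\omega B_\omega$. Moreover, $-f_\omega(\mu)=g^\dagger z+\mathbf e^\dagger z\in[0,H+1]$, and $\mathbb E\max_xZ_x\le(1+\ln|D|)/\alpha$. Hence $\max_KF-\min_KF\le\Lambda$.

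The next lemma shows that, at each point, a single basis explores well enough for this average.

**Lemma 10.** *For every $\mu\in K$ there is a good $\omega_0$ such that $q=q_{\omega_0,\mu}$ satisfies*

$$B(\mu',\mu)\ge\frac{\varphi(V_q(\mu'-\mu))}{2^{10}n}\quad\text{for all }\mu'\in K .$$

**Proof:** Draw $\omega_0,\dots,\omega_{4n}$ independently, each conditioned on being good for $\mu$. Let $M_j=\mathbf C(q_{\omega_j,\mu})^{-1}$. By symmetry,

$$\mathbb E\,\mathrm{tr}\big(M_0(M_0+\dots+M_{4n})^{-1}\big)=\frac n{4n+1}<\frac14 .$$

Fix a good $\omega_0$ for which the conditional expectation is at most $1/4$. With probability at least $1/2$ the trace is at most $1/2$, and then $M_0\preceq M_1+\dots+M_{4n}$. For $v=\mu'-\mu$, subadditivity gives

$$\tfrac12\varphi(v^\dagger M_0v)\le4n\,\mathbb E\varphi(v^\dagger M_1v)\le256n\,\mathbb E[B_\omega(\mu',\mu)\mid\omega\text{ good}]\le512n\,B(\mu',\mu).$$

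The second step uses Lemma 9. The third uses Lemma 8 and $B_\omega\ge0$. ∎

**Proof of Theorem 2, part 1:** Set $\eta=\sigma/(2^{11}n)$. In round $t$, let $\mu_t$ minimize

$$G_t(\mu)=F(\mu)+\eta\sum_{j<t}\widehat L_j^\dagger\mu$$

over $K$. Play the distribution $q_t$ that Lemma 10 provides at $\mu_t$, and form $\widehat L_t$ as in Algorithm 3.1.

Optimality of $\mu_t$ gives $G_{t+1}(\mu_{t+1})\ge G_t(\mu_t)+B(\mu_{t+1},\mu_t)+\eta\widehat L_t^\dagger\mu_{t+1}$. Summing over $t$, we obtain for each $x\in D$

$$\sum_t\widehat L_t^\dagger(\mu_t-x)\le\frac\Lambda\eta+\sum_t\Big[\widehat L_t^\dagger(\mu_t-\mu_{t+1})-\frac{B(\mu_{t+1},\mu_t)}\eta\Big].\tag{8}$$

Fix $t$, and put $s=V_{q_t}(\mu_{t+1}-\mu_t)$ and $b=(\widehat L_t^\dagger\mathbf C(q_t)\widehat L_t)^{1/2}$. By Lemmas 5 and 9, we have $b^2\le1/q_t(x_t)\le2/\sigma$ and $\mathbb E_tb^2\le n$.

By Cauchy–Schwarz and Lemma 10, the bracket in (8) is at most $b\sqrt s-2\varphi(s)/\sigma$. This is at most $\sigma b^2/8$ when $s\le\sigma$, and is nonpositive when $s>\sigma$. Its expectation is therefore at most $\sigma n/8\le\gamma$.

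Take expectations in (8), and use $\mathbb E_t\widehat L_t=L_t$ and $\mathbb E_t\ell_t\le L_t^\dagger\mu_t+2\gamma$. We get

$$\bar R\le3\gamma T+\frac\Lambda\eta=3\gamma T+O\Big(\frac{n^6\lambda^3\ln^2(8|D|)}\gamma\Big).$$

Choose $\gamma=n^3\ln(8|D|)\,(\ln T)^{3/2}/\sqrt T$. If $\gamma>1/2$, the claim follows from $\bar R\le T$. Otherwise $\lambda=O(\ln T)$, and the display gives the claim. ∎

### 5.5 Lower Bounds

**Proof of Theorem 3, part 1:** For each list $S$, fix a vector $g_S$ orthogonal to $S$ with $\max_{x\in D}|g_S^\dagger x|=1$. Write $g_t=g_{S_t}$. For $i=1,\dots,n$, let adversary $i$ play

$$L_t=\tfrac12\big(\mathbf e-\mathrm{sign}(g_t^\dagger y_i)\,g_t\big).$$

The player always observes $1/2$, so the law of its lists does not depend on $i$. Its regret relative to $y_i$ is $\frac12\sum_t|g_t^\dagger y_i|$. The spanner property gives $\sum_i|g_t^\dagger y_i|\ge1$. Averaging over $i$ proves the claim. ∎

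**Proof of Theorem 3, part 2:** Let $\mu$ be $m$-singular. By separation, each list $S$ has a nonzero vector $g_S$ with $g_S^\dagger\mu=0$ and $g_S^\dagger x\ge0$ on $S$. There are finitely many lists, so we can choose $v\perp\mathbf e$ with $\mu\pm v\in K$ and $g_S^\dagger v\ne0$ for all $S$. Rescale the $g_S$ by positive factors so that $|g_S^\dagger x|\le1$ on $D$ and all the $|g_S^\dagger v|$ equal one number $a>0$. Let $\nu>0$ be a lower bound on the positive values of $g_S^\dagger x$ with $x\in S$.

For the cross-polytope, take $\mu=\mathbf e$ and $v=(0,1/d,\dots,1/d)$. Each list omits some vertex $(1,u)$, and we take $g_S=(0,-u)$. This gives $a=1/d$ and $\nu=1$.

Write $g_t=g_{S_t}$ and $s_t=\mathrm{sign}(g_t^\dagger v)$, and let $\epsilon=T^{-1/3}/6$. Under $P_\pm$, let $\zeta_1,\dots,\zeta_T$ be independent signs with mean $\pm\epsilon$. The adversary plays the admissible vector

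$$L_t=\tfrac12\mathbf e+\tfrac16(2+s_t\zeta_t)\,g_t .$$

The player learns $\zeta_t$ if $g_t^\dagger x_t>0$, and otherwise observes $1/2$. Let $N$ count the rounds of the first kind. Comparing with the two points $\mu\pm v$ gives

$$6R\ge\nu N+a\,\Big|2\sum_ts_t+\sum_t\zeta_t\Big| .\tag{9}$$

Put $c_D=\min\{\nu,a/12\}/6$. Suppose that $R<c_DT^{2/3}$ has probability greater than $3/4$ under both laws. On this event, (9) gives $N<T^{2/3}$ and $|2\sum_ts_t+\sum_t\zeta_t|<\epsilon T/2$.

For $T$ above an absolute constant, Chebyshev's inequality shows that $\sum_t\zeta_t$ is within $\epsilon T/2$ of its mean with probability at least $7/8$. Hence the event

$$E=\Big\{N\le T^{2/3},\ \sum_ts_t<0\Big\}$$

has $P_+(E)>5/8$ and $P_-(E)<3/8$.

Whether $\zeta_t$ is revealed is decided independently of its value. We may therefore generate the player's view from its own randomness and an i.i.d. stream of signs, reading one sign in each revealing round. The event $E$ depends on at most the first $T^{2/3}$ signs of this stream. The two laws of one sign have relative entropy $\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2$. By Pinsker's inequality,

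$$P_+(E)-P_-(E)\le\sqrt{2\epsilon^2T^{2/3}}=\sqrt2/6<1/4,$$

a contradiction. ∎

Inequality (9) also explains the gap between the two notions of regret. Through its choice of lists, the player must produce an estimate $-2\sum_ts_t$ of $\sum_t\zeta_t$, and it pays for every sample. Small pseudo-regret requires only that this estimate be nearly unbiased. Small regret requires that it be accurate.

## 6 Conclusions and Open Problems

Over all decision sets of affine dimension $d$, the number of decisions per round needed for $O^*(\sqrt T)$ pseudo-regret is exactly $d+1$. The number needed for $O^*(\sqrt T)$ regret with high probability is exactly $2d$. On convex sets both numbers are $d+1$.

We have not determined the best dependence on $d$ at either threshold, and our algorithms are not computationally efficient. It is also open to find the high-probability threshold of an individual nonconvex set. In particular, we do not know whether the absence of $m$-singular points suffices for a $\sqrt T$ rate.

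## A Standard Inequalities

**Hoeffding–Azuma.** Let $X_1,\dots,X_T$ be an adapted sequence in $[0,1]$. With probability at least $1-\delta$, the sum of the $X_t$ exceeds the sum of their conditional means by at most $\sqrt{T\ln(1/\delta)/2}$.

**Pinsker.** For probability measures $P,Q$ and any event $E$, we have $|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$.

**Prékopa [18].** If $f(s,y)$ is log-concave, so is $s\mapsto\int f(s,y)\,dy$. In particular, if $Y$ has a log-concave density, then $s\mapsto\Pr(x^\dagger Y>s)$ is log-concave.
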